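\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\eps}{\bm\epsilon}
\newcommand{\nm}[1]{\lVert#1\rVert}

\title{\textbf{On the Exact Complexity of Langevin Dynamics\\ for Mixtures with Unequal Variances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin Dynamics (LD) can miss the low-variance components of a mixture that also has a high-variance component. For a symmetric mixture of three Gaussians in $\mathbb R^d$, Cheng, Fu and Farnia proved that about $e^{d/300}$ iterations are necessary when the variance ratio is at least $3$ and the means are short. In this work, we determine the iteration complexity of their model up to polynomial factors, for every variance ratio above $1$, every mean and every annealing level. It equals $e^{\Ex}$ for an explicit exponent $\Ex$, and the lower bound holds even if the step sizes and noise levels are chosen adaptively with full knowledge of the target. Below a critical length of the mean, $\Ex$ is the Chernoff information between the wide and narrow components, and a small constant step is optimal. Above it, $\Ex$ is strictly smaller and is attained by alternating large and small steps. The lower bound extends, with the same exponent, to sub-Gaussian components. We also find the order of the smallest initial noise level at which annealed LD runs in polynomial time on this model.
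\end{abstract}

\section{Introduction}

Langevin dynamics (LD) draws approximate samples from a density $P$ on $\mathbb R^d$ through the recursion
\[
x_t=x_{t-1}+\frac{\delta_t}{2}\nabla\log P(x_{t-1})+\sqrt{\delta_t}\,\eps_t ,
\]
with step sizes $\delta_t$ and independent standard Gaussian vectors $\eps_t$. It converges quickly on smooth, strongly log-concave targets \cite{dalalyan,durmus}. For multi-modal targets, Song and Ermon \cite{song19} introduced annealed LD, which follows the scores of Gaussian smoothings of $P$ at decreasing noise levels.

Cheng, Fu and Farnia \cite{cff} showed that a wide component can hide the narrow ones from both algorithms. Their basic example is
\begin{equation}\label{eq:model}
P_{w,\nu,\mu}=w\,\N(0,\nu^2I)+\tfrac{1-w}{2}\,\N(\mu,I)+\tfrac{1-w}{2}\,\N(-\mu,I).
\end{equation}
They assume $d\ge250$, $w\ge0.01$, $\nu^2\ge3$, $\nm\mu^2\le0.2d$, and a start far from the line through $\mu$. For any step sizes fixed in advance, they prove that $x_T$ is far from the narrow components with probability at least $1-Te^{-d/300}$. They obtain the exponent $d/1500$ for noise levels up to the standard deviation of the narrow components, and an exponent $\Omega(d)$ for a class of sub-Gaussian mixtures. These results leave open the true exponent, the value of a well-chosen schedule, and the amount of noise needed to remove the obstruction.

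We answer these three questions for the model \eqref{eq:model}. Each narrow component dominates the wide one on a ball, and away from these balls LD behaves like a linear recursion. We show that, under any schedule, this recursion is an Ornstein--Uhlenbeck process observed at chosen times and multiplied by a scalar of modulus at least one. The sampler can therefore inflate its variance, but it cannot deflate it or aim in a direction. The complexity is the inverse probability of the balls under the best inflated Gaussian. Our contributions are:
\begin{itemize}
\item Matching upper and lower bounds, up to polynomial factors, for all parameters of \eqref{eq:model} (Theorem~\ref{thm:exact}). In the parameter range of \cite{cff}, the exponent is at least $0.074d$, more than twenty times the earlier one (Theorem~\ref{thm:det}).
\item A lower bound with the same exponent for sub-Gaussian components, with arbitrary means, any variance ratio above $1$, and adaptive schedules (Theorem~\ref{thm:general}).
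\item The exponent of annealed LD at every initial noise level $\smax$. Polynomial time begins at $\smax^2\asymp\sqrt{d/\log d}+\min\{\nm\mu^2,d\}/\log d$ (Theorem~\ref{thm:anneal}).
\item Schedules that attain the exponent, and an exponential separation between small and large steps for distant means (Theorem~\ref{thm:upper}).
\end{itemize}

\textbf{Notations:} We write $\gamma_s=\N(0,sI)$ and $\gamma=\gamma_1$, and identify distributions with their densities. The norm $\nm\cdot$ is Euclidean, $\nm{x}_\mu$ is the distance from $x$ to the span of $\mu$, and $\TV$ is total variation distance. The letter $C$ denotes absolute constants that may change from line to line. Throughout, $d\ge2$.

\section{Related Works}

\textbf{Hardness of Sampling from Mixtures:}
The closest work is \cite{cff}. We take from it the model, the comparison with a linear recursion, and the observation that discretization only increases the variance of that recursion. Ge, Lee and Risteski \cite[Theorem F.1]{glr} proved an exponential query lower bound for a bounded perturbation of a mixture of two Gaussians with different variances. That bound covers all algorithms, whereas ours concerns LD on the unperturbed mixture and identifies the exponent. Unequal variances also slow down tempering \cite{wsh}, and related entropic barriers obstruct MCMC from cold starts \cite{bmnw}. The classical sharp formulas for metastable transition times \cite{bovier} concern diffusions in fixed dimension at low temperature. Xun and Price \cite{xp} proved a $\widetilde\Omega(\sqrt d)$ query bound for general samplers with approximate scores at unrestricted noise levels.

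\textbf{Convergence Guarantees for Mixtures:}
Bounding a spectral gap through the overlaps of components is a standard decomposition argument \cite{mr,kv}. A mixture of a few well-mixing components has only a few small eigenvalues \cite{glr,klv}. We use both facts, together with a Girsanov comparison in the spirit of \cite{chewi}. The additional difficulty is to run the discretized chain for exponentially long with only polynomially small steps, since exponentially small steps would change the exponent. Alternating large and small steps to explore modes was proposed in \cite{cyclical}.

\textbf{Noise Levels in Annealed Langevin Dynamics:}
Song and Ermon \cite{song20} recommend an initial noise level comparable to the diameter of the data. Once annealed LD is in equilibrium at its first level, slow annealing preserves accuracy \cite{gtc,cad}; our last stage is an instance of that argument. Preconditioned annealing for Gaussian mixtures is studied in \cite{bgsd}. The noise scales at which classes become indistinguishable are known as speciation scales \cite{biroli,achilli}. Our result gives the running time of LD on both sides of the relevant scale.

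\section{Preliminaries}

\subsection{Langevin Dynamics with Adaptive Schedules}

Let $P_\sigma=P*\N(0,\sigma^2I)$. Annealed LD is the recursion
\begin{equation}\label{eq:ald}
x_t=x_{t-1}+\frac{\delta_t}{2}\nabla\log P_{\sigma_t}(x_{t-1})+\sqrt{\delta_t}\,\eps_t .
\end{equation}

\begin{definition}
A schedule is \emph{admissible} if $\delta_t\in[0,\infty)$, $\smax=\sigma_0\ge\sigma_1\ge\dots\ge0$, and $(\delta_t,\sigma_t)$ is a measurable function of $x_0,\eps_1,\dots,\eps_{t-1}$ and of independent auxiliary randomness. These functions may depend on $P$ in any way.
\end{definition}

Vanilla LD is the case $\smax=0$. Since zero steps are allowed, the definition includes stopping rules.

\subsection{Multi-Modal Distributions}

\begin{assumption}\label{as:mix}
The target is $P=w_0P^{(0)}+\sum_{i=1}^kw_iP^{(i)}$, with positive weights and $P^{(0)}=\N(0,\nu_0^2I)$. For each $i\ge1$:
\begin{enumerate}
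\item[i.] $\E_{X\sim P^{(i)}}e^{\langle v,X-\mu_i\rangle}\le e^{\nu_i^2\nm v^2/2}$ for all $v$, where $0<\nu_i<\nu_0$;
\item[ii.] $P^{(i)}$ is positive and $C^1$, and $\log P^{(i)}(x)+L\nm x^2/2$ is convex.
\end{enumerate}
\end{assumption}

Condition ii holds whenever the score is $L$-Lipschitz. The model \eqref{eq:model} with $\nu>1$ satisfies the assumption with $L=1$. We say that the sampler \emph{finds a narrow component} when it enters
\[
D=\{x:\ w_0P^{(0)}(x)\le P(x)/2\}.
\]
Polynomial factors are expressed through a number $\Lambda$ that is at least a large absolute constant and at least each of
\[
d,\quad \frac1{w_0},\quad L\nu_0^2,\quad \frac{\smax}{\nu_0},\quad \frac{\nm{\mu_i}}{\nu_0},\quad \frac{\nu_0^2}{\nu_i^2},\quad \frac{\nu_0^2}{\nu_0^2-\nu_i^2}\qquad(1\le i\le k).
\]
For the model \eqref{eq:model} at accuracy $\varepsilon$, we also require $\Lambda\ge\max\{1/\varepsilon,1/(1-w)\}$.

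\begin{definition}
For the model \eqref{eq:model}, $T^*(\varepsilon,\smax)$ is the least $T$ for which some admissible schedule, started from $x_0\sim\N(0,(\nu^2+\smax^2)I)$, achieves $\TV(\mathrm{Law}(x_T),P)\le\varepsilon$.
\end{definition}

\section{Theoretical Analysis of the Iteration Complexity}

We first define the exponent. For variances $a>b>0$ and a mean $\mu$, put
\begin{equation}\label{eq:params}
\beta=\frac ba,\qquad m=\frac{\mu}{\sqrt a},\qquad c=\frac m{1-\beta},\qquad \omega=\frac{\log(1/\beta)}{1-\beta},\qquad R^2=\beta(\nm c^2+\omega d).
\end{equation}
After rescaling space by $1/\sqrt a$, the density $\N(\mu,bI)$ exceeds $\N(0,aI)$ exactly on the ball with center $c$ and radius $R$.

\begin{definition}\label{def:exp}
The mean is \emph{near} if $\nm\mu^2\le(a-b+b\log\frac ab)\,d$, or equivalently $\nm c^2-R^2\le d$. Otherwise it is \emph{far}. With $S=\sqrt{d^2+4R^2\nm c^2}$, let
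\[
\Ch(a,b,\mu)=\frac12\Big(\nm c^2+R^2-S+d\log\frac{d+S}{2R^2}\Big),\qquad
\Ex(a,b,\mu)=\begin{cases}\Ch(a,b,\mu)&\text{if $\mu$ is near},\\[2pt] d\log(\nm c/R)&\text{if $\mu$ is far}.\end{cases}
\]
\end{definition}

The quantity $\Ch$ is the Chernoff information between the two Gaussians. In the far case, $R/\nm c$ is the sine of the half-angle that the ball subtends at the origin.

\subsection{Langevin Dynamics in the Symmetric 3-Gaussian Model}

Our first result determines the complexity of vanilla LD. Its proof is completed in Appendix~\ref{app:final}.

\begin{theorem}\label{thm:exact}
Consider $P_{w,\nu,\mu}$ with any $w\in(0,1)$, $\nu>1$ and $\mu\in\mathbb R^d$. Let $\Ex=\Ex(\nu^2,1,\mu)$ and $0<\varepsilon\le(1-w)/2$. Then
\[
\Lambda^{-C}e^{\Ex}\ \le\ 1+T^*(\varepsilon,0)\ \le\ \Lambda^{C}e^{\Ex}.
\]
\end{theorem}

Table~\ref{tab} evaluates the exponent for $\nu^2=3$. As the means recede, $\Ch$ grows without bound, while $\Ex$ tends to $d\log\nu$.

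\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
$\nm\mu^2/d$ & $0$ & $0.2$ & $1$ & $2+\log3$ & $10$ & $25$ & $\to\infty$\\
\midrule
Lower bound of \cite{cff} & 0.003 & 0.003 & -- & -- & -- & -- & --\\
$\Ex/d$ (best schedule) & 0.074 & 0.088 & 0.141 & 0.281 & 0.450 & 0.507 & 0.549\\
$\Ch/d$ (small steps) & 0.074 & 0.088 & 0.141 & 0.281 & 0.744 & 1.748 & $\infty$\\
\bottomrule
\end{tabular}
\caption{Exponents per dimension for $\nu^2=3$. The last two rows are computed from Definition~\ref{def:exp}.}\label{tab}
\end{table}

Theorem 1 of \cite{cff} allows deterministic initial points. The next result, proved in Appendix~\ref{app:det}, gives the sharp exponent for those initial points too. Its second bound concerns the event used in \cite{cff}.

\begin{theorem}\label{thm:det}
Let $\nu^2\ge3$, $0<\nm\mu^2\le0.2d$ and $\smax=0$. Let $x_0$ satisfy $\nm{x_0}_\mu^2\ge\frac{3\nu^2+1}4d$, and take $\Lambda\ge\log\nm{x_0}$. Then $\Ex=\Ex(\nu^2,1,\mu)\ge0.074d$, and every admissible schedule satisfies
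\begin{align*}
\Pb(\exists t\le T:\ x_t\in D)&\le\Lambda^C\big(e^{-d/40}+Te^{-\Ex}\big),\\
\Pb\big(\exists t\le T:\ \nm{x_t}_\mu^2<\tfrac{\nu^2+1}2d\big)&\le\Lambda^C\big(e^{-d/60}+Te^{-d/28}\big).
\end{align*}
\end{theorem}

We have not optimized the polynomial factors, so the comparison with \cite{cff} is for large $d$ and $\Lambda=d^{O(1)}$.

\subsection{Langevin Dynamics in Sub-Gaussian Mixture Models}

The lower bound does not need the narrow components to be Gaussian. We state it with annealing included and prove it in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
Let $P$ satisfy Assumption~\ref{as:mix}, let $x_0\sim\N(0,s_0I)$ with $s_0\ge\nu_0^2+\smax^2$, and put
\[
p=\sum_{i=1}^k\exp\big(-\Ex(\nu_0^2+\smax^2,\ \nu_i^2+\smax^2,\ \mu_i)\big).
\]
For every admissible schedule and every $T\ge0$,
\[
\Pb(\exists t\le T:\ x_t\in D)\le\Lambda^C(T+1)p,\qquad
\TV(\mathrm{Law}(x_T),P)\ge1-w_0-\Lambda^C(T+1)p .
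\]
\end{theorem}

The corresponding results in \cite[Theorems 5 and 6]{cff} start from a point far from the span of the means. They require $k=o(d)$, short means, a critical point of each density at its mean, and a variance ratio above a constant that depends on the smoothness. Theorem~\ref{thm:general} uses a Gaussian start and needs none of these four conditions. It remains informative for exponentially many components whose means span $\mathbb R^d$.

\subsection{Iteration Complexity of Annealed Langevin Dynamics}

Annealing changes the exponent only through the first noise level. The proof of the following result is completed in Appendix~\ref{app:final}.

\begin{theorem}\label{thm:anneal}
In the setting of Theorem~\ref{thm:exact}, let $\smax\ge0$ and $\Ex=\Ex(\nu^2+\smax^2,1+\smax^2,\mu)$. Then
\[
\Lambda^{-C}e^{\Ex}\le1+T^*(\varepsilon,\smax)\le\Lambda^Ce^{\Ex},
\qquad
\Ex\asymp\frac d{(1+\smax^2)^2}+\frac{\min\{\nm\mu^2,d\}}{1+\smax^2},
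\]
where the constants in $\asymp$ depend only on $\nu$. In particular, fix $w,\nu,\varepsilon$, and let $\nm\mu$ and $\smax$ be at most polynomial in $d$. Then $T^*(\varepsilon,\smax)$ is polynomially bounded if and only if
\[
\smax^2=\Omega\bigg(\sqrt{\frac d{\log d}}+\frac{\min\{\nm\mu^2,d\}}{\log d}\bigg).
\]
\end{theorem}

For example, if $\nm\mu^2\asymp d$ and $\smax=d^{\alpha}$ with $0\le\alpha<1/2$, then the best schedule takes $\exp(\Theta(d^{1-2\alpha}))$ iterations.

\section{Two-Speed Langevin Dynamics}

We now describe the schedules that attain the exponent. Set $a=\nu^2+\smax^2$ and $b=1+\smax^2$ in Definition~\ref{def:exp}. For near means, it suffices to use a small constant step and then anneal.

For far means, the centered Gaussian most likely to hit the balls has, on the exponential scale, variance $as_*$ with $s_*=(\nm c^2-R^2)/d>1$. Discretization bias can produce this variance. On the wide component alone, the step
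\[
\delta_{\rm large}=4a(1-1/s),\qquad s=(1+1/d)s_*,
\]
has stationary law $\N(0,asI)$. Algorithm~\ref{alg} searches with this step and descends with a small one. It reads the posterior odds $r(x)$ of the narrow components against the wide one under $P_{\smax}$. It thus uses knowledge of the target, and its purpose is to show that the lower bound is tight.

\begin{algorithm}[h]
\caption{Two-Speed LD}\label{alg}
\begin{algorithmic}[1]
\Require Steps $\delta_{\rm large},\delta_{\rm small}$, threshold $r_*$, block length $n_0$.
\State Draw $x\sim\N(0,aI)$ and set $\sigma=\smax$. With probability $w$, go to line~\ref{line:anneal}.
\Repeat
\State While $r(x)<r_*$, apply \eqref{eq:ald} with step $\delta_{\rm large}$.
\State Apply \eqref{eq:ald} $n_0$ times with step $\delta_{\rm small}$.
\Until{$r(x)\ge1$}
\State Apply \eqref{eq:ald} with small steps while $\sigma^2$ decreases linearly to $0$.\label{line:anneal}
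\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Consider $P_{w,\nu,\mu}$ with $x_0\sim\N(0,aI)$ and $0<\varepsilon\le(1-w)/2$. There are absolute constants $C_0,C_1$ such that the following hold.
\begin{enumerate}
\item[(a)] LD at noise level $\smax$, with a suitable constant step $\delta_{\rm small}\ge\Lambda^{-C}$, is within $\varepsilon/2$ of $P_{\smax}$ in total variation after a deterministic number $T\le\Lambda^Ce^{\Ch}$ of iterations.
\item[(b)] If $\mu$ is far and $\Ch\ge C_0\log\Lambda$, then lines 1--5 of Algorithm~\ref{alg}, with suitable parameters and cut off after $\Lambda^Ce^{\Ex}$ iterations, achieve the same accuracy.
\item[(c)] From any law within $\varepsilon/2$ of $P_{\smax}$, line~\ref{line:anneal} comes within $\varepsilon$ of $P$ in $\Lambda^C$ iterations.
\item[(d)] If $\smax=0$, every admissible schedule with all $\delta_t\le\Lambda^{-C_1}\nu^2$ needs at least $\Lambda^{-C}e^{\Ch}-1$ iterations to come within $\varepsilon$ of $P$.
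\end{enumerate}
\end{theorem}

Parts (a)--(c) are proved in Appendix~\ref{app:upper}, and part (d) in Appendix~\ref{app:small}. For far means with $\nu$ and $\nm\mu^2/d$ fixed, parts (b) and (d) show that large steps save a factor exponential in $d$.

\section{Conclusion}

We determined the iteration complexity of vanilla and annealed LD on the symmetric 3-Gaussian model up to polynomial factors, over all adaptive schedules, when the sampler starts in the wide component. For general sub-Gaussian mixtures we proved only the lower bound. There, one narrow component may help the sampler reach another, and the exact sampling complexity remains open. It would also be interesting to treat anisotropic wide components and starts of smaller variance, which can place the sampler directly near a narrow component.

\appendix

\section{Properties of the Exponent}\label{app:exp}

We use the notation \eqref{eq:params}. For every component and every noise level in $[0,\smax]$, we have $\beta\ge1/\Lambda$, $1-\beta\ge\Lambda^{-4}$ and $\nm m\le\Lambda$. Let $G=\N(m,\beta I)$ and $\kappa=1/\beta-1$. Completing the square gives
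\begin{equation}\label{eq:ell}
\ell(y):=\log\frac{G(y)}{\gamma(y)}=\frac\kappa2\big(R^2-\nm{y-c}^2\big),\qquad \nm{\nabla\ell}^2=\kappa^2R^2-2\kappa\ell .
\end{equation}
We will also use
\begin{equation}\label{eq:ids}
\beta\omega\le1\le\omega,\qquad \kappa R^2=\omega d+\nm c^2-R^2,\qquad N:=\beta\kappa^2R^2=(1-\beta)d\log\tfrac1\beta+\nm m^2 .
\end{equation}
For $\theta\in[0,\kappa]$ and $s\ge1$, define
\[
\Phi(\theta,s):=-\log\int e^{\theta\ell/\kappa}\,d\gamma_s=\frac12\Big(d\log(1+\theta s)+\frac{\theta\nm c^2}{1+\theta s}-\theta R^2\Big).
\]
This function is concave in $\theta$, and $\Phi(0,1)=\Phi(\kappa,1)=0$. Let $s_*=\max\{1,(\nm c^2-R^2)/d\}$.

\begin{lemma}\label{lem:exp}
The following hold.
\begin{enumerate}
\item[(i)] $\Ch=\max_\theta\Phi(\theta,1)$ and $\Ex=\max_\theta\min_{s\ge1}\Phi(\theta,s)=\max_\theta\Phi(\theta,s_*)$.
\item[(ii)] $\Ex\le\frac d2\log\frac1\beta$ and $\Ex\le\Ch\le N/2\le\Lambda^2$. If $\mu$ is far, then $\Ex<\Ch$.
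\item[(iii)] $\gamma_{s_*}(|\ell|\le1)\ge\Lambda^{-C}e^{-\Ex}$ and $\gamma(|\ell|\le1)\ge\Lambda^{-C}e^{-\Ch}$.
\item[(iv)] $\Ex(a+v,b+v,\mu)$ is nonincreasing in $v\ge0$.
\item[(v)] If $Q$ is sub-Gaussian with mean $m$ and parameter $\beta$, then $\int\min\{1,Q/\gamma\}\,d\gamma_s\le2e^{-\Phi(\theta,s)}$ for all $\theta\in[0,\kappa]$ and $s\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $u=1+\theta s$,
\[
2\partial_\theta\Phi=\frac{ds}u+\frac{\nm c^2}{u^2}-R^2,\qquad 2\partial_s\Phi=\frac\theta{u^2}\big(du-\theta\nm c^2\big).
\]
The last bracket increases with $s$. At $s=1$, the maximizing $\theta$ lies in $(0,\kappa)$, and $u=(d+S)/(2R^2)$ is the positive root of $R^2u^2-du-\nm c^2$. Substitution gives $\Ch$.

If $\mu$ is near, this quadratic is nonpositive at $\nm c^2/R^2$, so $R^2u\ge\nm c^2$. Hence $du-\theta\nm c^2=u(R^2u-\nm c^2)\ge0$, and $s=1$ minimizes $\Phi(\theta,\cdot)$. If $\mu$ is far, take $\theta=d/R^2$, which is at most $\kappa/2$ by \eqref{eq:ids}. At $s=s_*$ we have $u=\nm c^2/R^2$, both derivatives vanish, and $\Phi=\frac d2\log u$. In both cases we have found a saddle point with value $\Ex$.

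(ii) In the near case, $2\Ex=d\log u+\theta(\nm c^2/u-R^2)\le d\log(1+\kappa)$. In the far case, use $R^2\ge\beta\nm c^2$; there also $\Ch\ge\Phi(d/R^2,1)>\Ex$. Finally, Jensen's inequality and $\beta\omega\le1$ give
\[
\Ch\le \mathrm{KL}(G\,\|\,\gamma)=\tfrac d2(\beta-1-\log\beta)+\tfrac12\nm m^2\le N/2\le\Lambda^2 .
\]

(iii) Let $s\in\{1,s_*\}$ and let $\theta$ maximize $\Phi(\cdot,s)$. The tilted law $e^{\Phi+\theta\ell/\kappa}\gamma_s$ is $\N(c-c/u,(s/u)I)$, and $\ell$ has mean zero under it because $\partial_\theta\Phi=0$. Under this law, $\ell$ is therefore distributed as $A_1Z_1+A_2(\nm Z^2-d)$, with $Z\sim\gamma$ and $|A_1|,|A_2|\le\Lambda^C$. The $\chi^2_{d-1}$ density is at least $1/(C\sqrt d)$ on $[d-1,d+1]$. Restricting $Z_1$ and $\sum_{j\ge2}Z_j^2-d$ to intervals of length $\Lambda^{-C}$ around zero shows that $\{|\ell|\le1\}$ has tilted probability at least $\Lambda^{-C}$. On this set, $\gamma_s$ is at least $e^{-\Phi-1}$ times the tilted density.

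(iv) Let $H$ and $H'$ be the narrow-to-wide density ratios before and after adding variance $v$, and let $a'=a+v$. For $X\sim\gamma_a$ and $X'=X+\sqrt vZ$, we have $H'(x')=\E[H(X)\mid X'=x']$. So $H'(x')^\lambda\ge\E[H(X)^\lambda\mid X'=x']$ for $\lambda\in[0,1]$. The conditional law of $X$ maps $\gamma_{s'}$ to $\gamma_s$ with $s=a+(a/a')^2(s'-a')$. Thus $\sup_{s'\ge a'}\int H'^\lambda d\gamma_{s'}\ge\sup_{s\ge a}\int H^\lambda d\gamma_s$, and (i) applies.

(v) Put $\lambda=\theta/\kappa$. Considering the two signs of $\ell$ gives
\[
\min\{1,Q/\gamma\}\le e^{\lambda\ell}+(Q/\gamma)e^{(\lambda-1)\ell}.
\]
The function $F=(\gamma_s/\gamma)e^{(\lambda-1)\ell}$ is the exponential of a convex quadratic. As in \cite{hkz}, the identity $e^{t\nm y^2/2}=\E e^{\sqrt t\langle Z,y\rangle}$ writes $F$ as a positive mixture of exponentials of linear functions. Hence $\int F\,dQ\le\int F\,dG=\int e^{\lambda\ell}d\gamma_s=e^{-\Phi(\theta,s)}$.
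\end{proof}

We call a quantity \emph{negligible} if it is at most $\exp(C\Lambda^2-\Lambda^3)$. By (ii), it remains negligible after multiplication by $\Lambda^Ce^{\Ch}$.

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $a_\sigma=\nu_0^2+\sigma^2$. In the coordinates $y=x/\sqrt{a_\sigma}$, define
\[
r_\sigma(y)=\frac{\sum_{i\ge1}w_iP^{(i)}_\sigma(x)}{w_0P^{(0)}_\sigma(x)},\qquad g_\sigma=\nabla\log(1+r_\sigma),
\qquad\text{so that}\qquad \nabla\log P_\sigma(x)=\frac{-y+g_\sigma(y)}{\sqrt{a_\sigma}} .
\]
We first establish the regularity of $r_\sigma$. We then bound the Gaussian measure of the set where $g_\sigma$ matters, and the probability that an adaptive schedule reaches that set.

\begin{lemma}\label{lem:reg}
For all $y$ and all $\sigma,\sigma'\in[0,\smax]$:
\begin{enumerate}
\item[(i)] $\nm{\nabla\log r_\sigma(y)}\le\Lambda^C\big(1+\nm y+\sqrt{\log_+(1/r_\sigma(y))}\big)$;
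\item[(ii)] $r_\sigma(y)\le\exp(\Lambda^C-\Lambda^{-C}\nm y^2)$;
\item[(iii)] if $0\le\sigma'^2-\sigma^2\le\eta\nu_0^2$ and $y'=y\sqrt{a_\sigma/a_{\sigma'}}$, then $r_{\sigma'}(y')\ge e^{-\eta(\Lambda^2+\nm y^2)/2}\,r_\sigma(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sums and integrals of log-convex functions are log-convex. So Assumption~\ref{as:mix}.ii passes to mixtures and Gaussian smoothings. Let $Q$ be any mixture of the smoothed narrow components, in the coordinates $y$, and let $L'=La_\sigma\le\Lambda^4$. Then
\begin{equation}\label{eq:tangent}
Q(y+z)\ge Q(y)\exp\big(\langle\nabla\log Q(y),z\rangle-L'\nm z^2/2\big),
\qquad (Q*\gamma_v)(y)\ge e^{-L'dv/2}Q(y),
\end{equation}
where the second inequality follows from the first by Jensen's inequality.

(i) Integrating the first inequality over $z$ gives $\nm{\nabla\log Q}^2\le L'\big(2\log\frac1Q+d\log\frac{L'}{2\pi}\big)$. Apply this to the full narrow mixture $Q=\frac{w_0}{1-w_0}r_\sigma\gamma$, and use $\nabla\log r_\sigma=\nabla\log Q+y$.

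(ii) Let $Q$ be one component and $Y\sim Q$. For any vector $t$,
\[
(2\pi v)^{d/2}(Q*\gamma_v)(y)=\E e^{-\nm{y-Y}^2/(2v)}\le\E e^{-\langle t,y-Y\rangle+v\nm t^2/2}\le e^{-\langle t,y-m\rangle+(v+\beta)\nm t^2/2}.
\]
Take $v=(1-\beta)/2$ and optimize over $t$. With \eqref{eq:tangent}, this gives $Q(y)\le\exp(\Lambda^C-\nm{y-m}^2/(1+\beta))$. Divide by $w_0\gamma(y)$ and sum with the weights $w_i$.

(iii) The points $y$ and $y'$ represent the same $x$. By \eqref{eq:tangent}, the extra smoothing multiplies the numerator of the odds by at least $e^{-Ld\eta\nu_0^2/2}$. It multiplies the Gaussian denominator by at most $e^{\eta\nm y^2/2}$.
\end{proof}

Write $A^\eta$ for the closed $\eta$-neighborhood of a set $A$, and define
\[
B=\Big\{z:\ \text{there are }\sigma\in[0,\smax]\text{ and }\xi\ge1\text{ with }\ r_\sigma(\xi z)\ge1\ \text{ or }\ \nm{g_\sigma(\xi z)}>\frac\eta{8\xi}\Big\}.
\]

\begin{lemma}\label{lem:bad}
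There is an absolute constant $C_1$ such that $\gamma(B^{2\eta})\le\Lambda^Cp$ for $\eta=\Lambda^{-C_1}$.
\end{lemma}

\begin{proof}
The ball of radius $2/\Lambda$ has Gaussian measure at most $(2/\Lambda)^d\le\Lambda^{-d/2}\le p$, by Lemma~\ref{lem:exp}(ii). It remains to treat points $z$ within $3\eta$ of some $z'\in B$ with $\nm{z'}\ge1/\Lambda$. Let $(\sigma,\xi)$ witness $z'\in B$, and put $y=\xi z'$, so that $\xi\le\Lambda\nm y$. Until $C_1$ is chosen below, the constants $C$ do not depend on it.

By Lemma~\ref{lem:reg}(i) and (ii), there is $M_1\le\Lambda^C$ such that $\nm y\ge M_1$ implies $r_\sigma(y)<1$ and $\nm y\,\nm{g_\sigma(y)}\le e^{-\Lambda}$. Such a $y$ cannot be a witness. Hence $\nm y\le M_1$ and $\xi\le\Lambda M_1$. If $r_\sigma(y)<1$, Lemma~\ref{lem:reg}(i) gives $\nm{g_\sigma(y)}\le r_\sigma(y)\nm{\nabla\log r_\sigma(y)}\le\Lambda^C\sqrt{r_\sigma(y)}$. In either case,
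\begin{equation}\label{eq:witness}
r_\sigma(\xi z')\ge\eta^2\Lambda^{-C}.
\end{equation}

Round $\sigma^2$ up to a point $\sigma'^2$ of a grid of mesh at most $\eta\nu_0^2$ in $[0,\smax^2]$. Choose $\xi'\in\{1,1+\eta,1+2\eta,\dots\}$ within $\eta$ of $\xi$. With $y'$ as in Lemma~\ref{lem:reg}(iii), we have $\nm{\xi'z-y'}\le\Lambda^C\eta$. Moreover, $\nm{\nabla\log r_{\sigma'}}\le\Lambda^C$ at all points of norm at most $M_1+1$ where $r_{\sigma'}\ge e^{-\Lambda}$. For $C_1$ large enough, it follows that
\[
r_{\sigma'}(\xi'z)\ge\tfrac12r_{\sigma'}(y')\ge\tfrac14r_\sigma(y).
\]

Fix such a $C_1$. There are at most $\Lambda^C$ grid pairs $(\sigma',\xi')$. For each of them, Markov's inequality, the subadditivity of $\min\{1,\cdot\}$, and Lemma~\ref{lem:exp}(v), (i), (iv) give
\[
\gamma\{z:\ r_{\sigma'}(\xi'z)\ge\Lambda^{-C}\}\le\Lambda^C\int\min\{1,r_{\sigma'}\}\,d\gamma_{\xi'^2}\le\Lambda^Cp .
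\]
A union bound finishes the proof.
\end{proof}

We keep this value of $\eta$. Let $X$ be the Ornstein--Uhlenbeck process $dX_u=-X_u\,du+\sqrt2\,dW_u$.

\begin{lemma}\label{lem:hit}
Let $A=-A$ be a closed set containing $\{\nm z\ge e^{2\Lambda}\}$, and let $V(z)$ be the probability that $X$, started at $z$, hits $A$ during $[0,\Lambda^4]$. Suppose that $z_t=q_tz_{t-1}+\sqrt{1-q_t^2}\,\eps_t$, where $q_t\in[-1,1]$ is determined before $\eps_t$ is drawn. Then
\[
\Pb(\exists t\le T:\ z_t\in A)\le\E V(z_0)+T\Big(\int V\,d\gamma+e^{-\Lambda^3}\Big),\qquad
\int V\,d\gamma\le\Lambda^C\big(\gamma(A^\eta)+e^{-\Lambda^3}\big).
\]
\end{lemma}

\begin{proof}
Put $n=\Lambda^4$. Condition on the past, suppose that $z_{t-1}=z\notin A$, and write $|q_t|=e^{-u}$. If $q_t=0$, the conditional mean of $V(z_t)$ is $\int V\,d\gamma$. Otherwise, since $V$ is even, it is the probability that $X$ started at $z$ hits $A$ during $[u,u+n]$. This interval is contained in $[0,n]\cup[u',u'+n]$, where $u'=\max\{u,n\}$. By Pinsker's inequality, $X_{u'}$ is within $e^{-n}(\nm z+\sqrt d)\le e^{-\Lambda^3}$ of $\gamma$ in total variation. In both cases,
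\[
\E[V(z_t)\mid\text{past}]\le V(z_{t-1})+\int V\,d\gamma+e^{-\Lambda^3}.
\]
Since $V\ge0$ and $V=1$ on $A$, stopping at the first visit to $A$ proves the first claim.

For the second claim, divide $[0,n]$ into intervals of length $\eta^2\Lambda^{-5}$. On each interval, the stationary process moves by more than $\eta$ with probability at most $e^{-\Lambda^3}$, by Gaussian tail bounds. Otherwise, a visit to $A$ requires the process to be in $A^\eta$ at the left endpoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $a_t=a_{\sigma_t}$, $h_t=\delta_t/a_t$ and $\alpha_t=1-h_t/2$. Using the schedule and the noise of the true chain, define
\[
\hat x_t=\alpha_t\hat x_{t-1}+\sqrt{\delta_t}\,\eps_t,\quad \hat x_0=x_0,\qquad s_t=\alpha_t^2s_{t-1}+\delta_t,\qquad z_t=\hat x_t/\sqrt{s_t}.
\]
We have $s_t-a_t=\alpha_t^2(s_{t-1}-a_t)+a_th_t^2/4$, and $a_t$ is nonincreasing. Hence $s_t\ge a_t$ for all $t$. The process $z_t$ has the form required in Lemma~\ref{lem:hit}, with $q_t=\alpha_t\sqrt{s_{t-1}/s_t}$ and $z_0\sim\gamma$. Let
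\[
A=B^\eta\cup(-B^\eta)\cup\{\nm z\ge e^{2\Lambda}\}.
\]
By Lemmas~\ref{lem:bad} and~\ref{lem:hit}, all of $z_0,\dots,z_T$ avoid $A$ except with probability $\Lambda^C(T+1)p$. We claim that, when they do,
\begin{equation}\label{eq:shadow}
\nm{x_t-\hat x_t}^2\le\eta^2(s_t-a_t/2)\qquad\text{for all }t\le T .
\end{equation}
This holds at $t=0$. Assume it at time $t-1$. Then $x_{t-1}/\sqrt{s_{t-1}}$ is within $\eta$ of $z_{t-1}$, so it lies outside $B$. With $\xi=\sqrt{s_{t-1}/a_t}\ge1$, the vector $g=g_{\sigma_t}(x_{t-1}/\sqrt{a_t})$ thus has norm at most $\eta/(8\xi)$. We have
\[
x_t-\hat x_t=\alpha_t(x_{t-1}-\hat x_{t-1})+\tfrac12h_t\sqrt{a_t}\,g .
\]
Using $a_t\le a_{t-1}$ and $|\alpha_t|\le1+h_t/2$, we obtain
\[
\frac{\nm{x_t-\hat x_t}^2}{\eta^2a_t}\le\alpha_t^2\Big(\xi^2-\frac12\Big)+\frac{|\alpha_t|h_t}8+\frac{h_t^2}{256}
\le\alpha_t^2\Big(\xi^2-\frac12\Big)+\frac{h_t}2+\frac{h_t^2}8=\frac{s_t}{a_t}-\frac12 .
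\]
This proves \eqref{eq:shadow}, with no restriction on the step sizes. In particular, $x_t/\sqrt{s_t}\notin B$ for all $t\le T$. Taking $\sigma=0$ and $\xi=\sqrt{s_t}/\nu_0$ in the definition of $B$ gives $x_t\notin D$, which is the first claim.

For the second claim, Lemma~\ref{lem:exp}(v), (i), (iv) give $P(D^c)\le w_0+w_0\int\min\{1,r_0\}\,d\gamma\le w_0+2p$. Now use $\TV(\mathrm{Law}(x_T),P)\ge P(D)-\Pb(x_T\in D)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

\begin{proof}
The mean is near. For $\theta\in[0,\kappa]$, the coefficient of $\nm c^2$ in $2\Phi(\theta,1)$ is $\theta(\frac1{1+\theta}-\beta)\ge0$. So $\Ex$ is at least its value at $\mu=0$, which is $\frac d2(v-1-\log v)$ with $v=\frac{\log\nu^2}{\nu^2-1}\le\frac{\log3}2$. This exceeds $0.074d$.

Repeat the preceding proof with $s_0=\nu^2$ and $z_0=x_0/\nu$. Only the term $V(z_0)$ changes. Let $z_\perp$ be the component of $z$ orthogonal to $\mu$. We have $\kappa\ge2$ and $R^2=vd+\nm\mu^2/(\nu^2-1)^2\le0.6d$. Hence, by \eqref{eq:ell} and \eqref{eq:witness}, the sets $\pm B^\eta$ lie in the cylinder $\{\nm{z_\perp}^2\le0.6d+C\log\Lambda\}$. The probability that $X$ reaches norm $e^{2\Lambda}$ from $z_0$ by time $\Lambda^4$ is negligible.

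To bound the probability of reaching a cylinder, let $u_0\in[\frac12,1)$ and $u_1<u_0$. Put $\theta=1/u_0-1$ and $F(z)=e^{-\theta\nm{z_\perp}^2/2}$. Then
\[
(\Delta-z\cdot\nabla)F=\theta F\cdot\big(\nm{z_\perp}^2/u_0-(d-1)\big)\le2e^{-\theta u_0(d-1)/2}.
\]
By Dynkin's formula, a process started with $\nm{z_\perp}^2\ge u_0d$ reaches $\{\nm{z_\perp}^2\le u_1d+C\log\Lambda\}$ by time $\Lambda^4$ with probability at most
\begin{equation}\label{eq:cyl}
\Lambda^C\exp\Big(-\frac{(1-u_0)(u_0-u_1)}{2u_0}\,d\Big).
\end{equation}
The choice $(u_0,u_1)=(0.75,0.6)$ gives $V(z_0)\le\Lambda^Ce^{-d/40}$ and proves the first bound.

For the second bound, take $u_0=\frac{3\nu^2+1}{4\nu^2}\le\frac56$ and $u_1=\frac{\nu^2+1}{2\nu^2}\le\frac23$. Add the cylinder $\{\nm{z_\perp}\le\sqrt{u_1d}+\eta\}$ to $A$. Since $u_0-u_1=1-u_0$, the bound \eqref{eq:cyl} is at most $\Lambda^Ce^{-d/60}$. By the Chernoff bound for $\chi^2_{d-1}$, the $\eta$-neighborhood of this cylinder has Gaussian measure at most $Ce^{d/6}(3/2)^{-d/2}\le Ce^{-d/28}$. While $z_t$ avoids the enlarged set, \eqref{eq:shadow} and $s_t\ge\nu^2$ give $\nm{x_t}_\mu^2\ge\nu^2u_1d$. Lemma~\ref{lem:hit} completes the proof.
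\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(d)}\label{app:small}

\begin{proof}
Here $h_t\le\eta$ and $s_0=\nu^2$. The recursion $s_t/\nu^2-1=\alpha_t^2(s_{t-1}/\nu^2-1)+h_t^2/4$ gives $s_t\le(1+\eta)\nu^2$ by induction. We may therefore restrict $\xi$ to $[1,1+\eta]$ in the definition of $B$. In Lemma~\ref{lem:bad}, the ball of radius $2/\Lambda$ was removed only to bound $\xi$, so it need not be removed now, and we can take $\xi'=1$. Lemma~\ref{lem:exp}(v) at $s=1$ then gives $\gamma(B^{2\eta})\le\Lambda^Ce^{-\Ch}$. The proof of Theorem~\ref{thm:general} yields $\TV(\mathrm{Law}(x_T),P)\ge1-w-\Lambda^C(T+1)e^{-\Ch}$, which implies the claim.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

Until Appendix~\ref{app:c}, we work at noise level $\smax$, rescale space so that $a=1$, and write the target as
\[
P=w\gamma+(1-w)Q,\qquad Q=\tfrac12(G_++G_-),\qquad G_\pm=\N(\pm m,\beta I).
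\]
Let $\ell_\pm=\log(G_\pm/\gamma)$. Let $\rho_0,\rho_+,\rho_-$ be the posterior probabilities of the components, and put $\rho=\rho_++\rho_-$, $r=\rho/\rho_0$ and $U=\log(1+r)$. Then $\nabla\log P=-y+\nabla U$ and $\nabla U=\sum_\pm\rho_\pm\nabla\ell_\pm$. From $\rho_\pm\le\min\{1,\Lambda e^{\ell_\pm}\}$ and \eqref{eq:ell}, we have everywhere
\begin{equation}\label{eq:drift}
\sum_\pm\rho_\pm\nm{\nabla\ell_\pm}^2\le\Lambda^C,\qquad
\nm{\nabla U}^2\le\rho\sum_\pm\rho_\pm\nm{\nabla\ell_\pm}^2\le\Lambda^C\rho,\qquad \nm{\nabla^2U}\le\Lambda^C .
\end{equation}
The initial law, the target and our schedules are invariant under $y\mapsto-y$. So the law of every iterate is symmetric, and we may symmetrize all transition kernels. We write $\approx$ for equality up to a negligible error, measured in the total mass norm $\nm\cdot_1$ for signed measures.

\subsection{One Block of Small Steps}

Let $dY_u=\nabla\log P(Y_u)\,du+\sqrt2\,dW_u$, with generator $\mathcal L$. Let $K(x,\cdot)$ be the symmetrized law of $Y_{u_0}$ started at $x$. Let $\widehat K(x,\cdot)$ be the symmetrized law of LD after $n_0=2u_0/\delta_{\rm small}$ steps of size $\delta_{\rm small}$.

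\begin{lemma}\label{lem:block}
Let $M$ be a sufficiently large fixed power of $\Lambda$. There are $u_0\in[1,\Lambda^C]$ and an even function $\phi$ such that the following hold uniformly over $\nm x\le M$.
\begin{enumerate}
\item[(i)] $K(x,\{\nm y>M\})\approx0$.
\item[(ii)] $K(x,\cdot)\approx(1+\vartheta(x)\phi)P$ for a bounded, even, measurable function $\vartheta$. Either $\phi=0$, or $\phi$ is a unit eigenfunction of $-\mathcal L$ in $L^2(P)$ with eigenvalue $\lambda_1\ge\Lambda^{-C}e^{-\Ch}$.
\item[(iii)] If $\iota$ is any fixed negative power of $\Lambda$, there is $\delta_{\rm small}\ge\Lambda^{-C}$ such that $|\widehat K(x,\cdot)-K(x,\cdot)|\le\iota K(x,\cdot)$ up to a measure of negligible mass.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By variation of constants, $\nm{Y_u}\le e^{-u}\nm x+\sup\nm{\nabla U}+\nm{X_u}$, where $X$ is an Ornstein--Uhlenbeck process started at $0$. Except with negligible probability, $\nm{X_u}\le\Lambda^2$ for all $u\le u_0$. On this event, $\nm{Y_u}\le2M$ throughout and $\nm{Y_{u_0}}\le M$.

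For the other parts we use a consequence of Girsanov's theorem. Suppose that two processes with the same start and noise $\sqrt2\,dW$ have drifts that differ by at most $J$ up to a stopping time bounded by $u$. Under the first law, the log-likelihood ratio is $Z+\langle Z\rangle/2$ for a continuous martingale $Z$ with $\langle Z\rangle\le J^2u/2$. The exponential martingale inequality gives, for each event $H$ determined by that stopping time,
\begin{equation}\label{eq:girsanov}
\Pb_1(H)\le\exp\big(J\sqrt{u\Lambda^3}+J^2u/4\big)\,\Pb_2(H)+e^{-\Lambda^3}.
\end{equation}

(ii) If $f$ is even and $\int f\,d\gamma=\int f\,dG_+=0$, then the Gaussian Poincar\'e inequality for each component gives $\int\nm{\nabla f}^2dP\ge\int f^2dP$. Hence, among even functions, the spectral subspace of $-\mathcal L$ for $[0,1)$ has dimension at most two. It is spanned by the constant function and at most one further eigenfunction $\phi$.

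To bound $\lambda_1$, let $f_0,f_\pm$ be the means of a function $f$ under the three components. Then
\[
(f_0-f_\pm)^2\int\min\{\gamma,G_\pm\}\le2\,\mathrm{Var}_\gamma f+2\,\mathrm{Var}_{G_\pm}f .
\]
The integral is at least $\Lambda^{-C}e^{-\Ch}$ by Lemma~\ref{lem:exp}(iii). Therefore
\[
\mathrm{Var}_Pf\le\int(f-f_0)^2dP\le\Lambda^Ce^{\Ch}\int\nm{\nabla f}^2dP .
\]

Next, compare $Y$ on $[0,1]$ with the Ornstein--Uhlenbeck process from $x$, whose density at time $1$ is at most $e^{\Lambda^C}\gamma$. By \eqref{eq:drift} and \eqref{eq:girsanov}, truncating the density of $Y_1$ with respect to $P$ at a level $e^{\Lambda^C}$ removes negligible mass. Symmetrize this truncated density and expand it spectrally. After a further time $u_0-1=\Lambda^C$, its part with spectrum in $[1,\infty)$ has negligible $L^2(P)$ norm. This proves (ii).

(iii) Interpolate LD as an Euler scheme with time step $\delta_{\rm small}/2$. Stop a path when it moves a distance $\delta_{\rm small}^{1/3}$ from its position at the last grid time. Until then, the two drifts differ by at most $\Lambda^C\delta_{\rm small}^{1/3}$. If $\delta_{\rm small}$ is a small enough inverse power of $\Lambda$, the diffusion is stopped before $u_0$ with negligible probability, by the bound in (i) and Gaussian tails. By \eqref{eq:girsanov}, the same holds for the Euler scheme. Applying \eqref{eq:girsanov} in both directions gives $(1-\iota)K\le\widehat K\le(1+\iota)K$ on every set, up to a negligible additive error. This implies (iii).
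\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(a)}

The discretization error of one block is far larger than the spectral gap, so we cannot add up the errors over blocks. We show that it changes the transition rates between two effective states by only a small relative amount.

\begin{proof}
Take $\iota\le\varepsilon/100$, and let $y_n$ be the state after $n$ blocks. For $n\le\Lambda^Ce^{\Ch}$, we have $\nm{y_n}\le M$ except with negligible probability. Choose two points of the ball $\{\nm x\le M\}$ at which $\vartheta$ is within $e^{-\Lambda^3}$ of its infimum and its supremum. Let $\pi_0,\pi_1$ be the corresponding probability measures $K(x,\cdot)$. By Lemma~\ref{lem:block}(ii), there is an even measurable $\psi:\mathbb R^d\to[0,1]$ with
\[
K(x,\cdot)\approx K^\circ(x,\cdot):=(1-\psi(x))\pi_0+\psi(x)\pi_1\qquad(\nm x\le M).
\]
Since $P$ is stationary, $P\approx(1-\bar\psi)\pi_0+\bar\psi\pi_1$, where $\bar\psi=\int\psi\,dP$. With $\psi_n=\E\psi(y_n)$, we get, up to a negligible error,
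\begin{equation}\label{eq:tv}
\TV(\mathrm{Law}(y_{n+1}),P)\le\iota+|\psi_n-\bar\psi|\,\TV(\pi_0,\pi_1).
\end{equation}
If $\TV(\pi_0,\pi_1)\le\varepsilon/4$, we are done. Assume otherwise, and put
\[
q_0=\int\psi\,d\pi_0,\qquad q_1=\int(1-\psi)\,d\pi_1,\qquad q=q_0+q_1 .
\]
The form of $K^\circ$ gives $(\pi_1-\pi_0)K\approx(1-q)(\pi_1-\pi_0)$. Lemma~\ref{lem:block}(ii) gives $\phi\neq0$ and $(\pi_1-\pi_0)K\approx e^{-\lambda_1u_0}(\pi_1-\pi_0)$. Hence $q\approx1-e^{-\lambda_1u_0}$. It follows that $q\ge\Lambda^{-C}e^{-\Ch}$ and $|1-q|\le1-q/2$.

We have $K^\circ\psi=q_0+(1-q)\psi$, and thus $\bar\psi\approx q_0+(1-q)\bar\psi$. Both $\widehat K(x,\cdot)$ and $K^\circ(x,\cdot)$ have mass one. So Lemma~\ref{lem:block}(iii) gives, up to a negligible error,
\[
|\widehat K\psi(x)-K^\circ\psi(x)|\le\iota\int|\psi(y)-\psi(x)|\,K^\circ(x,dy)\le\iota\big(q+2\psi(x)(1-\psi(x))\big).
\]
In the last step we bounded $|\psi(y)-\psi(x)|$ by $\psi(y)+\psi(x)$ under $\pi_0$, and by $(1-\psi(y))+(1-\psi(x))$ under $\pi_1$.

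Both $\pi_0$ and $\pi_1$ integrate $\psi(1-\psi)$ to at most $q$. Hence $\E[\psi(1-\psi)(y_n)]\le2q$ for $n\ge1$. Absorbing the negligible errors into $\iota q$, we obtain
\[
|\psi_{n+1}-\bar\psi|\le(1-q/2)\,|\psi_n-\bar\psi|+6\iota q\qquad(1\le n\le\Lambda^Ce^{\Ch}).
\]
At $n=1+\lceil2\Lambda/q\rceil$, this gives $|\psi_n-\bar\psi|\le e^{-\Lambda}+12\iota$. Each block has at most $\Lambda^C$ iterations, so \eqref{eq:tv} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(b)}

Assume that $\mu$ is far, and put $\zeta=e^{-\Ch/64}\le\Lambda^{-C_0/64}$. We choose the parameters in the order $r_*$, $M$, $u_0$, $\iota$, $\delta_{\rm small}$, $C_0$. In particular, terms of the form $\Lambda^C\zeta$ can be made smaller than any prescribed inverse power of $\Lambda$. The first lemma analyzes the search in line 3.

\begin{lemma}\label{lem:search}
There is $r_*\in[\Lambda^{-C},1]$ such that LD with step $\delta_{\rm large}$, started from $\nm x\le M$, reaches $\{r\ge r_*\}$ within $\Lambda^Ce^{\Ex}$ iterations with probability at least $1-2e^{-\Lambda}$. The value $r_*$ does not depend on $M$.
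\end{lemma}

\begin{proof}
Let $\hat x_t=\alpha\hat x_{t-1}+\sqrt{\delta_{\rm large}}\,\eps_t$ have the same start and noise as LD, where $\alpha=1-\delta_{\rm large}/2=2/s-1$. Its stationary law is $\gamma_s$, and $1-|\alpha|\ge\Lambda^{-C}$. Pointwise, $\gamma_s\ge e^{-1/2}\gamma_{s_*}$. Observe $\hat x_t$ at $\Lambda^Ce^{\Ex}$ times separated by a large enough power of $\Lambda$. These observations are within negligible total variation of independent samples from $\gamma_s$. By Lemma~\ref{lem:exp}(iii), one of them satisfies $|\ell_+|\le1$ with probability at least $1-2e^{-\Lambda}$.

Up to the first time that $r(x_t)\ge r_*$, \eqref{eq:drift} and $\delta_{\rm large}\le4$ give
\[
\nm{x_t-\hat x_t}\le\frac{2}{1-|\alpha|}\sup_{r<r_*}\nm{\nabla U}\le\Lambda^C\sqrt{r_*}.
\]
If $r_*$ is a small enough inverse power of $\Lambda$, then $|\ell_+(\hat x_t)|\le1$ forces $\ell_+(x_t)\ge-2$ by \eqref{eq:ell}. This gives $r(x_t)\ge\frac{1-w}{2w}e^{-2}\ge r_*$.
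\end{proof}

By \eqref{eq:ell}, we can choose $M$ so that $\{r\ge r_*\}\subset\{\nm x\le M\}$. The second lemma analyzes the descent in line 4.

\begin{lemma}\label{lem:descent}
If $r(x)\ge r_*$, then $\widehat K(x,\{r\ge1\})\ge r_*/40$. Conditioned on $\{r\ge1\}$, the law $\widehat K(x,\cdot)$ is within $\varepsilon/4$ of $Q$ in total variation.
\end{lemma}

\begin{proof}
We first show that $K(x,\cdot)$ is close to a combination of $\gamma$ and $Q$. We have
\begin{equation}\label{eq:overlap}
w\int\rho\,d\gamma=(1-w)\int\rho_0\,dQ=\int\rho\rho_0\,dP\le\int\min\{\gamma,Q\}\le2e^{-\Ch}.
\end{equation}
Since $\nabla\rho=\rho_0\nabla U$, \eqref{eq:drift} and \eqref{eq:overlap} give $\int\nm{\nabla\rho}^2dP\le\Lambda^Ce^{-\Ch}$. The even function $\rho-(1-w)$ has mean zero, so it is within $\Lambda^C\zeta$ of a multiple of $\phi$ in $L^2(P)$. Also, $(\rho-(1-w))P=w(1-w)(Q-\gamma)$, and this signed measure has norm at least $\Lambda^{-2}$. Since $\nm{\vartheta(x)\phi P}_1\le3$, Lemma~\ref{lem:block}(ii) yields a number $\chi$ with
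\begin{equation}\label{eq:local}
\nm{K(x,\cdot)-(1-\chi)\gamma-\chi Q}_1\le\Lambda^C\zeta,\qquad|\chi|\le\Lambda^C .
\end{equation}

We next bound $\chi$ from below. Let $\mathcal L_\pm=\Delta+\nabla\log G_\pm\cdot\nabla$. Differentiating $U$ gives $\mathcal LU=\sum_\pm\rho_\pm\mathcal L_\pm\ell_\pm$. We use $y-m=(y-c)+\beta c$, then $\langle y-c,c\rangle\ge-\frac12(\nm{y-c}^2+\nm c^2)$, and then $\beta\nm c^2\le R^2-\beta d$, to find
\[
\mathcal L_+\ell_+=\frac\kappa\beta\big(\langle y-c,y-m\rangle-\beta d\big)\ge\frac12\nm{\nabla\ell_+}^2-\frac{\ell_+}\beta-\frac{\kappa d}2 .
\]
Because $\mu$ is far, \eqref{eq:ids} gives $\kappa R^2\ge2d$, that is, $\kappa d/2\le N/(4\beta)$. By \eqref{eq:ell}, $\nm{\nabla\ell_+}^2=(N-2(1-\beta)\ell_+)/\beta$. The same holds for the other sign, so
\[
\mathcal L_\pm\ell_\pm-\tfrac18\nm{\nabla\ell_\pm}^2\ge\frac1\beta\Big(\frac N8-2\max\{\ell_\pm,0\}\Big).
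\]
Let $f=\rho_0^{1/8}=e^{-U/8}$. By \eqref{eq:drift},
\[
\mathcal Lf=\frac f8\Big(\frac18\nm{\nabla U}^2-\mathcal LU\Big)\le\frac f{8\beta}\sum_\pm\rho_\pm\Big(2\max\{\ell_\pm,0\}-\frac N8\Big).
\]
The right side is nonpositive unless $\max_\pm\ell_\pm>N/16$. In that case $f\le\Lambda e^{-N/128}\le\Lambda\zeta$, by Lemma~\ref{lem:exp}(ii). Since $\ell_\pm\le\Lambda^C$, we conclude that $\mathcal Lf\le\Lambda^C\zeta$ everywhere. Dynkin's formula now gives
\[
\int\rho\,dK(x,\cdot)\ge\int(1-f)\,dK(x,\cdot)\ge1-(1+r_*)^{-1/8}-\Lambda^C\zeta\ge\frac{r_*}{16}-\Lambda^C\zeta .
\]
With \eqref{eq:overlap} and \eqref{eq:local}, this implies $\chi\ge r_*/20$.

Finally, \eqref{eq:overlap} bounds $\gamma(r\ge1)$ and $Q(r<1)$ by $\Lambda^C\zeta$. So the restriction of $\widehat K(x,\cdot)$ to $\{r\ge1\}$ is within $\iota+\Lambda^C\zeta$ of $\chi Q$ in norm. Choose $\iota$ and then $C_0$ to make this at most $\varepsilon r_*/400$. Both claims follow.
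\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Each pass through the loop starts in $\{\nm x\le M\}$ except with negligible probability. By Lemma~\ref{lem:descent}, each pass succeeds with conditional probability at least $r_*/40$. Together with Lemma~\ref{lem:search}, this shows that the loop ends within $\lceil40\Lambda/r_*\rceil$ passes, each of length at most $\Lambda^Ce^{\Ex}$, except with probability $\Lambda^Ce^{-\Lambda}\le\varepsilon/4$. By Lemma~\ref{lem:descent} and symmetry, its output is within $\varepsilon/2$ of $Q$. If the loop is skipped, the output has law $\gamma$. Padding with zero steps makes the number of iterations deterministic.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(c)}\label{app:c}

\begin{proof}
We follow the method of \cite{gtc,cad}, in the original coordinates. For $u\in[0,u_1]$, let $v(u)=\smax^2(1-u/u_1)$, and let $F_u=\nabla\log P_{\sqrt{v(u)}}$. By the heat equation, the diffusion
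\[
dY_u=\Big(1+\frac{\smax^2}{2u_1}\Big)F_u(Y_u)\,du+\sqrt2\,dW_u,\qquad Y_0\sim P_{\smax},
\]
has law $P_{\sqrt{v(u)}}$ at time $u$. Annealed LD with step $\delta$ is the Euler scheme with drift $F_{\bar u}(Y_{\bar u})$, where $\bar u$ is the last multiple of $\delta/2$ before $u$.

By \eqref{eq:drift} at each noise level, $F_u$ is $\Lambda^C$-Lipschitz. Differentiating the explicit score gives $\nm{\partial_v\nabla\log P_{\sqrt v}(y)}\le\Lambda^C(1+\nm y^3)$. Moreover, $\E\nm{Y_u}^6\le\Lambda^C$ and $\E\nm{Y_u-Y_{\bar u}}^2\le\Lambda^C\delta$ for $\delta\le1\le u_1$. By Girsanov's theorem, the KL divergence of the diffusion from the Euler scheme with the same start is at most
\[
\frac14\int_0^{u_1}\E\Big\lVert\Big(1+\frac{\smax^2}{2u_1}\Big)F_u(Y_u)-F_{\bar u}(Y_{\bar u})\Big\rVert^2du\le\Lambda^C\Big(\frac1{u_1}+u_1\delta\Big).
\]
Choose $u_1$ and then $1/\delta$ polynomially large, with $2u_1/\delta$ an integer, so that this is at most $\varepsilon^2/2$. By Pinsker's inequality, the output is within $\varepsilon/2$ of $P$. Changing the initial law adds at most $\varepsilon/2$.
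\end{proof}

\section{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:anneal}}\label{app:final}

\begin{proof}
Theorem~\ref{thm:exact} is the case $\smax=0$ of Theorem~\ref{thm:anneal}. For the lower bound, apply Theorem~\ref{thm:general} with $p=2e^{-\Ex}$. Accuracy $\varepsilon\le(1-w)/2$ then requires $T+1\ge\Lambda^{-C}e^{\Ex}$.

For the upper bound, suppose first that $\mu$ is near or $\Ch<C_0\log\Lambda$. Then $e^{\Ch}\le\Lambda^{C_0}e^{\Ex}$, and we use Theorem~\ref{thm:upper}(a) and (c). Otherwise we use parts (b) and (c).

It remains to estimate $\Ex$. Here $a-b=\nu^2-1$ and $a\asymp b=1+\smax^2$. The critical value of $\nm\mu^2$ lies between $(\nu^2-1)d$ and $2(\nu^2-1)d$. Suppose that $\mu$ is near. Since $\Phi(\cdot,1)$ is concave and vanishes at both endpoints, $\Ex$ is within a factor of two of
\[
\Phi(\kappa/2,1)=\frac d2\log\frac{a+b}{2\sqrt{ab}}+\frac{\nm\mu^2}{4(a+b)}\asymp\frac d{b^2}+\frac{\nm\mu^2}b .
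\]
Suppose that $\mu$ is far. Then $\nm c^2-R^2=(1-\beta)\nm c^2-\beta\omega d>\beta\omega d$, so $1-R^2/\nm c^2\ge(1-\beta)/2$. With Lemma~\ref{lem:exp}(ii), this gives $\frac d4(1-\beta)\le\Ex\le\frac d2\log\frac1\beta$, and hence $\Ex\asymp d/b$. Both cases agree with the stated estimate.

Finally, when $\Lambda=d^{O(1)}$, the complexity is polynomially bounded exactly when $\Ex=O(\log d)$. This is the stated condition on $\smax$.
\end{proof}

\end{document}
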